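# The Limits of Stochastic Dominance in Bounding Marginal Treatment Effects under Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartalotti, Kédagni and Possebom (2021) tighten their trimming bounds on the always-observed marginal treatment effect (MTE) by assuming stochastic dominance conditional on the latent cost of treatment. This article determines how much of that gain can be used, for bounded outcomes and weighted averages of the MTE. If the propensity score has finite support, dominance leaves the closure of the identified set unchanged. For any instrument and sample size, every closed confidence set that is uniformly valid under dominance is also valid without it. We then let the researcher assume that the trimming share is $L$-Lipschitz, with $L$ above a constant. At a regular data-generating process, with $n$ observations and $N\le\infty$ propensity values, any valid lower confidence bound falls short of the dominance bound by order $\min\{1,L/N+Ln^{-2/5}\}$. A finite-sample valid interval attains this order when the instrument is ordered and has a known, well-spread distribution, the true process is smooth, and the weights are Lipschitz. We also find the exact order when all conditional probabilities are Lipschitz. An experimenter who sets propensities freely can move the critical value of $L$ from $n^{2/5}$ to $n^{1/2}$, but no further.

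## 1 Introduction

A researcher evaluating a training program sees wages only for the employed, and workers choose whether to train. Bartalotti, Kédagni and Possebom (2021), henceforth BKP, handle both problems by bounding the MTE for workers who would be employed with or without training. If treatment affects employment monotonically, their bounds trim the outcome distribution, as in Horowitz and Manski (1995) and Lee (2009), at each value of the latent cost $V$. If the always-employed also have stochastically higher treated wages at each value of $V$, the lower bound needs no trimming. This last assumption matters in their application, where it makes the lower bound positive over most of the support.

In this paper, we ask how much of this improvement a sample can deliver. Throughout, outcomes are bounded and the target is a weighted average of the MTE. The difficulty is that dominance holds at each value of $V$, while an instrument with finitely many values, or a finite sample, only distinguishes intervals of $V$. Within an interval, the always-observed can sit where outcomes are low and the others where outcomes are high. Dominance then holds at every point and is reversed on average, as in Simpson's (1951) paradox.

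Our first contribution is to show that this reversal can be complete. With a discrete instrument, dominance has no identifying power. With any instrument, it cannot shorten a uniformly valid confidence interval. Both statements also hold for a conditional independence assumption under which BKP obtain point identification. The trimming bounds behave differently. With a continuous, ordered instrument of known distribution, valid intervals approach them without any smoothness in $V$.

Our main result measures how much smoothness dominance needs. Suppose the researcher assumes a Lipschitz constant $L$ for the trimming share or for the treated mean of the always-observed. At a regular process, and for $L$ above a constant, the gap between the dominance bound and any valid lower confidence bound is at least of order

$$\min\{1,\;L/N+Ln^{-2/5}\}.$$

If she assumes that all conditional probabilities are also $L$-Lipschitz, the order is

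$$\min\{1,\;(L/N)^2+(Ln^{-2/5})^{10/9}\}.$$

These lower bounds hold for every instrument distribution, even when the propensity score is known. We attain both for a well-spread ordered instrument of known distribution, a smooth true process and Lipschitz weights. For this purpose, a continuous instrument observed $n$ times is worth an instrument with $n^{2/5}$ values observed without error. In an extension, we show that drawing the instrument's support at random raises the critical value of $L$ to $n^{1/2}$, and that no adaptive design does better.

The closest work is BKP, who leave inference open, and Possebom (2019), who imposes mean dominance conditional on $V$. Imai (2008) and Chen and Flores (2015) impose dominance on whole strata, and our results do not affect their bounds. Ji, Lei and Spector (2023), Semenova (2025) and Semenova, Khandamiryan and Korobka (2026) develop inference for trimming bounds conditional on observed covariates. To our knowledge, the limits of conditioning on the latent variable have not been derived before.

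Our tools have precedents. Impossibility arguments based on total variation go back to Bahadur and Savage (1956); see also Canay, Santos and Shaikh (2013) and, for conditional independence, Shah and Peters (2020). Our sorting construction is in the spirit of Dvoretzky, Wald and Wolfowitz (1951), and Donoho (1988) showed that one-sided inference can survive without smoothness. The lower bounds use the mixture method of Ingster (1993). Their exponents also appear in conditional independence testing (Neykov, Balakrishnan and Wasserman, 2021) and in the estimation of integrated squared derivatives (Bickel and Ritov, 1988). The upper bounds use a confidence ball of the type in Robins and van der Vaart (2006).

Section 2 sets out the model. Section 3 studies dominance without smoothness, and Section 4 derives the rates. Section 5 considers designed instruments, and Section 6 concludes. Proofs are collected in the appendix.

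## 2 Analytical Framework

We use BKP's model:

$$D=\mathbb 1\{V\le P(Z)\},\qquad S=S_1D+S_0(1-D),\qquad Y=S\,\{Y_1^*D+Y_0^*(1-D)\}.$$

The researcher observes $n$ independent copies of $(Y,S,D,Z)$. The distribution of $Z$ is fixed and known.

**Assumption 1 (Random Assignment).** $Z$ is independent of $(Y_0^*,Y_1^*,S_0,S_1,V)$, $V$ is uniform on $[0,1]$, and $Y_0^*,Y_1^*\in[0,1]$.

**Assumption 2 (Monotone Selection).** $S_1\ge S_0$, and $\mathbb P[S_0=1\mid V=v]>0$ for all $v$.

**Assumption 3 (Stochastic Dominance).** Given $V=v$, the distribution of $Y_1^*$ among those with $S_0=1$ first-order dominates its distribution among those with $S_0<S_1$, whenever the latter group has positive probability.

**Assumption 4 (Latent Ignorability).** $(S_0,S_1)$ and $(Y_0^*,Y_1^*)$ are independent given $V$.

A *structure* $M$ consists of $P$ and the law of $(Y_0^*,Y_1^*,S_0,S_1)$ given $V$. Let $\mathcal M_j$ be the set of structures satisfying Assumptions 1 to $j$. Assumption 4 implies Assumption 3, and $\mathcal M_4\subset\mathcal M_3\subset\mathcal M_2$. The true structure belongs to $\mathcal M_2$. Primes mark objects belonging to another structure $M'$, never derivatives.

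Define $\nu_d^v(A)=\mathbb P[Y_d^*\in A,S_d=1\mid V=v]$. Let $\pi_d(v)$ be its total mass and let $g_d(v)=\int y\,\nu_d^v(dy)$. We also write

$$\alpha=\pi_0/\pi_1,\qquad \mu=g_1/\pi_1,\qquad m(v)=\mathbb E[Y_1^*\mid S_0=1,V=v].$$

Thus $\alpha$ is the trimming share, and the always-observed MTE is $MTE^{OO}=m-g_0/\pi_0$. Given $P(Z)=p$, treatment has probability $p$ and

$$
\begin{aligned}
\mathbb P[Y\in A,S=1,D=1\mid P(Z)=p]&=\int_0^p\nu_1^v(A)\,dv,\\
\mathbb P[Y\in A,S=1,D=0\mid P(Z)=p]&=\int_p^1\nu_0^v(A)\,dv.
\end{aligned}\tag{2.1}
$$

The distribution of the data therefore depends only on $P$ and $\nu=(\nu_0,\nu_1)$.

Any $\nu$ with $0<\pi_0\le\pi_1\le1$ has an *ignorable completion* in $\mathcal M_4$. Given $V=v$, draw $Y_0^*$ from $\nu_0^v/\pi_0(v)$, draw $Y_1^*$ from $\nu_1^v/\pi_1(v)$, and draw $S_0\le S_1$ with means $\pi_0(v)$ and $\pi_1(v)$, the three draws being independent.

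Our target parameter is

$$\theta(M)=\frac{\int_0^1 w\,(\pi_0m-g_0)\,dv}{\int_0^1 w\,\pi_0\,dv}\in[-1,1],\tag{2.2}$$

where $w:[0,1]\to[0,1]$ is known, has bounded variation, and has a positive integral. The choice $w=1$ gives the always-observed average treatment effect (ATE). An indicator of an interval gives a local average treatment effect (LATE). A difference of two ordered propensity distribution functions gives a policy-relevant effect.

BKP show that $LB\le m\le UB$, where the trimmed means can be written as

$$\pi_0LB=\int_0^1\big(\pi_0-\nu_1^v[0,y]\big)_+dy,\qquad \pi_0UB=\int_0^1\min\{\pi_0,\nu_1^v(y,1]\}\,dy.\tag{2.3}$$

Assumption 3 gives $m\ge\mu$, and Assumption 4 gives $m=\mu$. Let $\theta_L$, $\theta_D$ and $\theta_U$ be the values of (2.2) at the true $\nu$, with $m$ replaced by $LB$, $\mu$ and $UB$.

With a continuous instrument of sufficient support, BKP's sharp bounds are $[\theta_L,\theta_U]$ under $\mathcal M_2$ and $[\theta_D,\theta_U]$ under $\mathcal M_3$. The endpoints $\theta_L$ and $\theta_U$ are attained in $\mathcal M_2$ without changing $\nu$: assign the lowest or highest mass $\pi_0(v)$ of $\nu_1^v$ to the always-observed.

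A closed random set $CS_n$ is *honest over* $\mathcal M$ if $\mathbb P_M[\theta(M)\in CS_n]\ge1-\gamma$ for all $M\in\mathcal M$, where $\gamma\in(0,1/2)$ is fixed. Our negative results never alter $P$, so they also hold when $P$ is known.

## 3 Identification Results

### 3.1 Sorting the Latent Groups

The following lemma rearranges individuals within short intervals of $V$, so that $V$ nearly reveals who is always observed.

**Lemma 1.** *Let $M\in\mathcal M_2$, let $\mathcal Q\subset[0,1]$ be finite, and let $\varepsilon>0$. There is $M'\in\mathcal M_4$ with the same $P$ and with $|\theta(M')-\theta(M)|<\varepsilon$. The laws of $(Y,S,D)$ given $P(Z)=p$ under $M$ and $M'$ are equal for $p\in\mathcal Q$, and are within $\varepsilon$ in total variation for every $p$.*

### 3.2 Discrete Instruments

**Proposition 1.** *If $P(Z)$ has finite support, the identified sets for $\theta$ under $\mathcal M_2$, $\mathcal M_3$ and $\mathcal M_4$ have the same closure.*

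BKP (Section 6) indicate that their discrete-instrument bounds have counterparts under their other assumptions. Proposition 1 shows that the counterpart under dominance cannot be tighter than the bound without it.

**Remark 1.** Simply dropping the trimming can give the wrong sign, even in a linear model. Let $P(Z)\in\{0.1,0.9\}$, $S_1=1$, $\pi_0(v)=0.9-0.8v$, $Y_1^*=0.9V$ and $Y_0^*=Y_1^*+0.05$. Assumptions 1–4 hold, and treatment lowers every outcome by $0.05$. Yet the untrimmed "lower bound" on the LATE is

$$\mathbb E[Y_1^*\mid S_1=1,\,0.1<V\le0.9]-\mathbb E[Y_0^*\mid S_0=1,\,0.1<V\le0.9]=0.0268.$$

### 3.3 Arbitrary Instruments

A continuous instrument gives dominance identifying power, but that power cannot be used in a finite sample.

**Proposition 2.** *For every $n$ and every distribution of $Z$, a closed confidence set that is honest over $\mathcal M_4$, and in particular one that is honest over $\mathcal M_3$, is honest over $\mathcal M_2$. It therefore contains each of $\theta_L$ and $\theta_U$ with probability at least $1-\gamma$.*

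## 4 Inference

### 4.1 Attaining the Trimming Bounds

Proposition 2 would say little if all of BKP's bounds were out of reach. We now show that the trimming bounds are attainable.

**Assumption 5 (Ordered Instrument).** For a constant $B\ge1$, the instrument $Z\in[0,1]$ either has a density of at least $1/B$, in which case $N=\infty$, or takes only the values $1/N,2/N,\dots,1$, each with probability at least $1/(BN)$. The true $P$ has all its difference quotients in $[1/B,B]$, and $w$ vanishes outside $[P(0),P(1)]$.

The procedure does not use $B$ or $P$. Summarize an observation by

$$X=\big(D,\;SD,\;S(1-D),\;SD\,\mathbb 1\{Y\le\cdot\},\;S(1-D)\,\mathbb 1\{Y\le\cdot\}\big)\in\mathcal H=\mathbb R^3\times L^2[0,1]^2,$$

so that $\|X\|^2\le3$. For $K\le N$, divide $(0,1]$ into cells $\mathcal Z_k=((k-1)/K,k/K]$. Let $r_k(M)=\mathbb E_M[X\mid Z\in\mathcal Z_k]$. On $\mathcal H^K$, use the norm $|a|^2=K^{-1}\sum_k\|a_k\|^2$.

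Group the cells into consecutive blocks of $\lceil\sqrt K\rceil$ cells, the last possibly shorter. Let $\Pi$ be the orthogonal projection onto sequences that, on each block, have the form $k\mapsto\mathbb E[q(Z)\mid Z\in\mathcal Z_k]$ for a cubic polynomial $q$ with coefficients in $\mathcal H$. Given a class $\mathcal M$, proceed as follows.

**Step 1.** Let $b$ be one third of the smallest cell count, rounded down. If $b=0$, report $[-1,1]$. Otherwise, average $X$ over the first, second and third groups of $b$ observations in each cell, obtaining $\bar X^0_k,\bar X_k^1,\bar X_k^2$.

**Step 2.** Compute

$$\hat r=\Pi\bar X^0,\qquad T=\frac1K\sum_k\langle\bar X_k^1-\hat r_k,\bar X_k^2-\hat r_k\rangle,\qquad \sigma=\frac{3}{b\sqrt K},\qquad \rho^2=2T_++\frac{4\sigma}{\gamma}.$$

**Step 3.** Retain each $M'\in\mathcal M$ with nondecreasing $P'$ and $|r(M')-\hat r|<\rho$. Report the closed convex hull $CS_n(\mathcal M,K)$ of the retained values $\theta(M')$, with the convention $\inf\emptyset=+\infty$.

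**Proposition 3.** *Suppose each cell has positive probability. For every $n$, $CS_n(\mathcal M,K)$ is honest over the structures in $\mathcal M\subset\mathcal M_2$ with nondecreasing $P$.*

*Under Assumption 5 with $N=\infty$, the interval $CS_n(\mathcal M_2,\lfloor n^{2/5}\rfloor)$ contains $[\theta_L,\theta_U]$ with probability at least $1-\gamma$. For each $\varepsilon>0$, it lies in $[\theta_L-\varepsilon,\theta_U+\varepsilon]$ with probability tending to one.*

Under Assumption 5 with a continuous instrument, the set that can be learned under dominance, or even under latent ignorability, is thus exactly $[\theta_L,\theta_U]$.

### 4.2 Lower Bounds under Lipschitz Restrictions

To use dominance, the researcher must limit variation in $V$. For $j\in\{3,4\}$ and $L\ge1$, define three subsets of $\mathcal M_j$:

- In $\mathcal M_j^\alpha(L)$, the trimming share $\alpha$ is $L$-Lipschitz.
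- In $\mathcal M_j^m(L)$, the treated mean $m$ is $L$-Lipschitz.
- In $\mathcal M_j^*(L)$, the functions $\alpha$, $m$, $MTE^{OO}$ and $v\mapsto\mathbb P[(Y_0^*,Y_1^*,S_0,S_1)\in E\mid V=v]$, for every Borel set $E$, are $L$-Lipschitz.

We evaluate procedures at a fixed, well-behaved process. Its outcomes may be discrete or continuous.

**Assumption 6 (Regular Process).** The true $\nu_d^v$ has a density $f_d(v,y)$ with respect to a probability measure $\lambda$ on $[0,1]$ that is not a point mass. For a constant $B\ge1$, we have $1/B\le f_d\le B$, each $f_d(\cdot,y)$ is $B$-Lipschitz, and $\pi_1-\pi_0\ge1/B$.

This assumption implies $\theta_L<\theta_D<\theta_U$. For large $L$, the ignorable completion of $\nu$ lies in all the classes above. Let $N\le\infty$ be the number of support points of $P(Z)$, and set

$$\psi_n=\min\Big\{1,\frac LN+\frac L{n^{2/5}}\Big\},\qquad \psi_n^*=\min\Big\{1,\Big(\frac LN\Big)^2+\Big(\frac L{n^{2/5}}\Big)^{10/9}\Big\}.$$

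**Proposition 4.** *Let Assumption 6 hold and fix $\varepsilon>0$. There are positive constants $c,L_0,L_1$, depending only on $\varepsilon$, $w$ and $\nu$, such that the following hold for every $n$, every distribution of $P(Z)$, and every $L\ge L_0$.*

1. *If $CS_n$ is honest over $\mathcal M_4^\alpha(L)$ or over $\mathcal M_4^m(L)$, then $\mathbb P[\inf CS_n\le\theta_D-c\psi_n]\ge1-\gamma-\varepsilon$.*
2. *If $CS_n$ is honest over $\mathcal M_4^*(L)$, then $\mathbb P[\inf CS_n\le\theta_D-c\psi_n^*]\ge1-\gamma-\varepsilon$.*
3. *If $CS_n$ is honest over $\mathcal M_4^*(L)$ and $L\ge L_1\min\{N,n^{2/5}\}$, then each of the events $\{\inf CS_n\le\theta_L+\varepsilon\}$ and $\{\sup CS_n\ge\theta_U-\varepsilon\}$ has probability at least $1-\gamma-\varepsilon$.*

The same conclusions hold under dominance, since its classes are larger. The losses are not worst-case phenomena, as they occur at every regular process.

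### 4.3 Matching Upper Bounds

**Proposition 5.** *Let Assumptions 5 and 6 hold. Suppose that $P$ has four bounded derivatives and that $f_d(\cdot,y)$ has three, bounded uniformly in $y$. Suppose that $w$, extended by zero, is Lipschitz on $\mathbb R$. For each $\varepsilon>0$ there is a constant $C$, not depending on $n$, $N$ or $L\ge1$, such that:*

1. *For $\mathcal M=\mathcal M_3^\alpha(L)$ or $\mathcal M_3^m(L)$, and $K=\min\{N,\lfloor n^{2/5}\rfloor\}$,*
$$\mathbb P[\inf CS_n(\mathcal M,K)\ge\theta_D-C\psi_n]\ge1-\varepsilon.$$
2. *For $\mathcal M=\mathcal M_3^*(L)$ and $K=\min\{N,\lfloor(L^2n)^{2/9}\rfloor\}$, the same holds with $\psi_n^*$ in place of $\psi_n$.*

*If $w$ is only of bounded variation, both statements hold with the rates raised to the power $2/3$.*

Under these conditions, all three classes have the same threshold. The gain from dominance is fully recovered when $L/\min\{N,n^{2/5}\}\to0$ and entirely lost when this ratio diverges. For fixed large $L$, Lipschitz weights and a continuous instrument, the optimal rates are $n^{-2/5}$ and $n^{-4/9}$.

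**Remark 2.** Sorting individuals within intervals of length $h$ moves the regressions in (2.1) by order $h$. When the direction of the movement is unknown, $n$ observations detect it only if $nh^{5/2}$ is large. This is the source of the exponent $2/5$.

**Remark 3.** For discontinuous weights, including those of the ATE and LATE, we obtain the exact threshold but not matching rates. The interval is meant to establish attainability, and we make no claim about its constants or computational cost.

## 5 Extension: Designed Instruments

Proposition 4 covers independent sampling from any fixed instrument distribution. An experimenter can do better by drawing a few pairs of nearby propensities at random and concentrating the sample on them. In this section, she can assign any known propensity in $[0,1]$ to each unit, and coverage is computed over both the design and the sample.

**Proposition 6.** *Let Assumption 6 hold and let $L_n\ge1$.*

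1. *Suppose $L_n/\sqrt n\to\infty$. Under any design, including one that adapts to past observations, sets that are honest over $\mathcal M_4^*(L_n)$ satisfy $\liminf_n\mathbb P[\inf CS_n\le\theta_L+\varepsilon]\ge1-\gamma$ for every $\varepsilon>0$.*
2. *Suppose $L_n/\sqrt n\to0$. There are a nonadaptive randomized design and an interval, honest over $\mathcal M_3^\alpha(L_n)$, with $\inf CS_n\ge\theta_D-o_p(1)$.*

## 6 Conclusion

Monotone selection and conditional dominance look like successive steps on one ladder of assumptions, but they have different statistical content. The trimming bounds can be learned without smoothness in the latent cost. The gain from dominance requires a quantitative restriction on that variation, such as a Lipschitz constant or the parametric specification in BKP's application. A researcher who reports the dominance bound should therefore report this restriction with it. Under a Lipschitz restriction, Propositions 4 and 5 show how strong it must be relative to the sample size and the number of instrument values.

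## Appendix A. Proofs

The constant $C$ may change from line to line and never depends on $n$, $N$, $K$ or $L$. We repeatedly use one property of $w$: on a partition into intervals of length at most $h$, replacing $w$ by one of its values on each interval changes it by $O(h)$ in $L^1$.

### A.1 Proofs of Lemma 1 and Propositions 1 and 2

Partition $[0,1]$ into intervals of length at most $h$ whose endpoints include $\mathcal Q$. Fix $\eta\in(0,1)$. For an interval $I$, let

$$\bar\nu_d=\int_I\nu_d^v\,dv,\qquad \bar\nu^O=\int_I\mathbb P[Y_1^*\in\cdot\,,S_0=1\mid V=v]\,dv.$$

Let $a_d$ be the mass of $\bar\nu_d$. Then $\bar\nu^O\le\bar\nu_1$, and $\bar\nu^O$ has mass $a_0>0$.

Split $I$ into an interval $I_A$ of length $(1-\eta)(a_0/a_1)|I|$ and the remainder $I_B$. Define

$$(\nu_0'^v,\nu_1'^v)=\begin{cases}(1-\eta)\,(\bar\nu_0,\ \bar\nu^O)/|I_A|,&v\in I_A,\\[2pt] \big(\eta\bar\nu_0,\ \bar\nu_1-(1-\eta)\bar\nu^O\big)/|I_B|,&v\in I_B.\end{cases}$$

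On both pieces $\pi_1'=a_1/|I|\le1$. On $I_A$ we have $\pi_0'=\pi_1'$, and on $I_B$ we have $0<\pi_0'\le\pi_1'$. Let $M'$ be the ignorable completion.

The integrals of $\nu_0$ and $\nu_1$ over $I$ are unchanged. By (2.1), the two conditional laws agree at every endpoint of the partition. Moving $p$ by at most $h$ moves either law by at most $h$ in total variation, so the two laws are everywhere within $2h$.

The integrals of $\pi_0$ and $g_0$ over $I$ are also unchanged. Moreover,

$$\int_{I_A}\pi_0'm'=(1-\eta)\int_I\pi_0m,\qquad 0\le\int_{I_B}\pi_0'm'\le\eta a_0.$$

The numerator and denominator of (2.2) therefore change by $O(h+\eta)$. Taking $h$ and $\eta$ small proves Lemma 1.

Proposition 1 follows by applying the lemma to each structure consistent with the data, with $\mathcal Q$ the support of $P(Z)$.

For Proposition 2, take $M\in\mathcal M_2$ and $0<\varepsilon<t$. The laws of the sample under $M$ and $M'$ are within $n\varepsilon$ in total variation. Hence

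$$\mathbb P_M[\operatorname{dist}(\theta(M),CS_n)\le t]\ge\mathbb P_{M'}[\theta(M')\in CS_n]-n\varepsilon\ge1-\gamma-n\varepsilon.$$

Let $\varepsilon\downarrow0$, then $t\downarrow0$, and use that $CS_n$ is closed. The last claim follows because $\theta_L$ and $\theta_U$ are attained by structures in $\mathcal M_2$ that generate the true distribution of the data. ∎

### A.2 Proof of Proposition 3

Let $R(p)=\mathbb E[X\mid P(Z)=p]$, defined for all $p\in[0,1]$ by (2.1). It is absolutely continuous, with derivative

$$x(v)=\big(1,\ \pi_1(v),\ -\pi_0(v),\ \nu_1^v[0,\cdot],\ -\nu_0^v[0,\cdot]\big).$$

Thus $R$ is $3$-Lipschitz under every structure. Each $\pi_d$ and each $g_d=\pi_d-\int_0^1\nu_d^v[0,y]\,dy$ is a fixed bounded linear functional of $x$.

**Lemma A.1.** *With probability at least $1-\gamma$, either $b=0$ or $|r-\hat r|<\rho$. Under Assumption 5, if $K\le\min\{N,n^{2/5}\}$, then, uniformly in $K$ and $N$,*

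$$\rho+|r-\hat r|=O_p(\beta+K^{1/4}n^{-1/2}).$$

*Here $\beta=K^{-1/2}$ in general, and $\beta=K^{-2}$ if $z\mapsto R(P(z))$ has a bounded fourth derivative.*

*Proof.* Condition on the cell of every observation, and suppose $b\ge1$. The errors $\zeta_k^i=\bar X_k^i-r_k$ are independent and centered, with $\mathbb E\|\zeta_k^i\|^2\le3/b$. Condition also on $\hat r$, and write $e=r-\hat r$. Then

$$T=|e|^2+\frac1K\sum_k\big\{\langle e_k,\zeta_k^1+\zeta_k^2\rangle+\langle\zeta_k^1,\zeta_k^2\rangle\big\}.$$

The random terms are centered and uncorrelated, so

$$\operatorname{Var}T\le\frac{6|e|^2}{Kb}+\frac9{Kb^2}\le2\sigma|e|^2+\sigma^2.$$

By Chebyshev's inequality, with probability at least $1-\gamma$,

$$|e|^2-T<\sqrt{2\sigma/\gamma}\,|e|+\sigma/\sqrt\gamma\le|e|^2/2+2\sigma/\gamma.$$

This gives $|e|<\rho$. The variance bound also gives $\mathbb E\,T_+\le2|e|^2+\sigma$.

Under Assumption 5, each cell has probability at least $1/(2BK)$. A Chernoff bound and a union bound give $b\ge n/(CK)$ with probability tending to one, and then $\sigma\le C\sqrt K/n$.

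As a projection on $\mathbb R^K$, $\Pi$ has rank at most $8\sqrt K$, so $\mathbb E|\Pi\zeta^0|^2\le8\sigma$. Each block has length at most $2/\sqrt K$. Approximating $R\circ P$ on each block by a constant, or by its cubic Taylor polynomial, gives $|\Pi r-r|\le C\beta$. Hence $\mathbb E|e|^2\le C\beta^2+8\sigma$, and Markov's inequality completes the proof. ∎

**Lemma A.2.** *Let Assumption 5 hold, let $5\le K\le N$, and let $P'$ be nondecreasing. Then $Q=R'-R$ satisfies*

$$\|Q\|_{L^2[P(0),P(1)]}\le C(\tau+|r'-r|)$$

*with $\tau=1/K$. If $x$ and $x'$ are $CL$-Lipschitz, the same holds with $\tau=L/K^2$.*

*Proof.* Let $p_k$ and $p_k'$ be the first coordinates of $r_k$ and $r_k'$. These are the cell means of $P(Z)$ and $P'(Z)$. For $2\le k\le K-1$, set $s_k=\sum_{|i-k|\le1}\|r_i'-r_i\|$. Assumption 5 gives

$$\frac1{BK}\le p_{k+1}-p_{k-1}\le\frac{3B}K.$$

By monotonicity, the values of $P'$ on $\mathcal Z_k$ lie in $[p_{k-1}',p_{k+1}']$, an interval of length at most $3B/K+s_k$. Hence $\|r_k'-R'(p_k')\|\le C(1/K+s_k)$.

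Suppose $x'$ is $CL$-Lipschitz. If $s_k>1/K$, this bound is at most $Cs_k$. If $s_k\le1/K$, expand $R'$ around $p_k'$. The linear term has mean zero on the cell, so the bound improves to $CL/K^2$.

In every case, then, $\|r_k'-R'(p_k')\|\le C(\tau+s_k)$. Similarly $\|r_k-R(p_k)\|\le C\tau$. Since $|p_k'-p_k|\le s_k$, we obtain

$$\|Q(p_k)\|\le C(\tau+s_k).$$

Now take $2\le k\le K-3$ and $|p-p_k|\le4B/K$. Then $\|Q(p)\|\le C(\tau+s_k+s_{k+2})$. For $\tau=1/K$, this holds because $Q$ is $6$-Lipschitz. For $\tau=L/K^2$, compare $Q$ with the affine function that agrees with it at $p_k$ and $p_{k+2}$. These neighborhoods cover $[P(0),P(1)]$. Squaring, integrating and summing proves the lemma. ∎

By Lemma A.1, with probability at least $1-\gamma$, either $[-1,1]$ is reported or every structure in the class with the true $P$ and $\nu$ is retained. This proves honesty and the coverage of $[\theta_L,\theta_U]$.

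Now let $K=\lfloor n^{2/5}\rfloor$. The two lemmas show that $\|R'-R\|_{L^2[P(0),P(1)]}\to0$ in probability, uniformly over retained structures. For every bounded measurable $\xi:[P(0),P(1)]\to\mathcal H$, it follows that

$$\int\langle\xi,x'-x\rangle\,dv\to0\tag{A.1}$$

in the same sense. To see this, approximate $\xi$ in $L^2$ by a smooth function with compact support and integrate by parts, using $\|x'-x\|\le6$.

Let $E_v=\{y:\pi_0(v)>\nu_1^v[0,y]\}$, defined from the true process. By (2.3),

$$\pi_0'm'\ge\int_{E_v}\big(\pi_0'-\nu_1'^v[0,y]\big)\,dy.$$

The right side is linear in $x'$ and equals $\pi_0LB$ at $x'=x$. The other terms of (2.2) are also linear in $x'$. So (A.1) gives $\theta(M')\ge\theta_L-o_p(1)$ uniformly.

For the upper endpoint, bound the minimum in (2.3) by whichever argument is smaller under the true process. This bound is again linear in $x'$, and it gives $\theta(M')\le\theta_U+o_p(1)$. ∎

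### A.3 Proof of Proposition 4

Fix a small $\eta>0$. Take $0<h\le\eta/(4B^2)$ and $\delta_0,\delta_1\in(0,1-\eta]$, and let $\delta=\max\{\delta_0,\delta_1\}$. Constants in $O(\cdot)$ depend only on $B$ and $w$. The constant $C_\eta\ge1$ may also depend on $\eta$.

**Step 1: Intervals.** Consider the intervals $I_j=(jh,(j+1)h)$ contained in $[\eta,1-\eta]$, and let $q_j=\mathbb P[P(Z)\in I_j]$. If $h\le\eta/N$, discard those with $q_j>0$. Otherwise, discard those with $q_j>h/\eta$.

In either case at most $\eta/h$ intervals are discarded, so the remaining ones cover all but $5\eta$ of $[0,1]$. Over the remaining intervals, $\sum q_j^2\le h/\eta$, and this sum is zero if $h\le\eta/N$.

**Step 2: A sorting profile.** For $a\in(0,1)$ and a phase $u\in[0,1)$, define

$$\varphi^0(t)=\big(\mathbb 1\{\operatorname{frac}(u+t/(1-\eta))<a\}-a\big)\,\mathbb 1\{0\le t\le1-\eta\},\qquad \varphi(t)=\frac1\eta\int_{t-\eta}^t\varphi^0,$$

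where $\operatorname{frac}$ denotes the fractional part. The function $\varphi$ vanishes outside $(0,1)$, is $1/\eta$-Lipschitz, and takes values in $[-a,1-a]$. It integrates to zero for every $u$. At every $t$, it has mean zero when $u$ is uniform.

Since $\varphi^0$ has at most four jumps, $\varphi=\varphi^0$ outside a set of measure at most $4\eta$. Therefore

$$\Big|\int\varphi^2-a(1-a)\Big|\le5\eta.$$

**Step 3: Alternative structures.** On a remaining interval $I_j$, let $v_j=jh$ and $a_j=\alpha(v_j)$. Assumption 6 gives $a_j(1-a_j)\ge B^{-2}$. Let $\varphi_j(v)=\varphi((v-v_j)/h)$, with $a=a_j$ and independent uniform phases $U_j$.

Choose $t_j(y)\in[0,1]$ so that $t_jf_1(v_j,\cdot)$ is the density of the lowest mass $\pi_0(v_j)$ of $\nu_1^{v_j}$. For $v\in I_j$, set

$$f_0'(v,y)=f_0(v,y)+\delta_0\varphi_j(v)\,\frac{f_0(v_j,y)}{a_j},$$

$$f_1'(v,y)=f_1(v,y)+\delta_1\varphi_j(v)\,f_1(v_j,y)\,\frac{t_j(y)-a_j}{a_j(1-a_j)}.$$

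Leave the densities unchanged elsewhere. Then $\pi_1'=\pi_1$ and $\pi_0'=\pi_0+\delta_0\varphi_j\pi_1(v_j)$.

We have $-a_j\le\varphi_j\le1-a_j$, and hence $\varphi_j\cdot(t_j-a_j)\ge-a_j(1-a_j)$. It follows that

$$f_d'(v,y)\ge f_d(v,y)-(1-\eta)f_d(v_j,y)\ge\eta/(2B),$$

$$\pi_1'-\pi_0'\ge(\pi_1-\pi_0)(v)-(1-\eta)(\pi_1-\pi_0)(v_j)\ge\eta/(2B).$$

Let $M_U\in\mathcal M_4$ be the ignorable completion. Each $f_d'(\cdot,y)$ is Lipschitz with constant $C_\eta(1+\delta_d/h)$. After enlarging $C_\eta$, we have the following Lipschitz constants:

- $C_\eta(1+\delta_0/h)$ for $\alpha'=\pi_0'/\pi_1$;
- $C_\eta(1+\delta_1/h)$ for $m'=g_1'/\pi_1$;
- $C_\eta(1+\delta/h)$ for all functions in the definition of $\mathcal M_4^*$.

The last claim holds because $\pi_0'$ is bounded away from zero and the completion is a product of three laws, each Lipschitz in total variation.

**Step 4: The target.** By the definition of $\theta_D$,

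$$(\theta(M_U)-\theta_D)\int w\pi_0'=\int w\Big\{\frac{\pi_0'g_1'-\pi_0g_1}{\pi_1}-(g_0'-g_0)-\theta_D(\pi_0'-\pi_0)\Big\}.$$

On $I_j$, we have $g_0'-g_0=\delta_0\varphi_jg_0(v_j)/a_j$ and

$$g_1'-g_1=-\delta_1\varphi_j\,\frac{[\pi_0(\mu-LB)](v_j)}{a_j(1-a_j)}.$$

Each term linear in $\varphi_j$ equals $\delta_d\varphi_jw$ times a bounded Lipschitz function. Since $\int\varphi_j=0$, these terms sum to $O(\delta h)$.

The remaining term is

$$-\delta_0\delta_1\sum_j[\pi_0(\mu-LB)](v_j)\int_{I_j}w(v)\,\frac{\varphi_j(v)^2}{a_j(1-a_j)}\,\frac{\pi_1(v_j)}{\pi_1(v)}\,dv.$$

By (2.3), $\pi_0(\mu-LB)$ is Lipschitz. Steps 1 and 2 then show that this term equals

$$-\delta_0\delta_1\Big\{\int w\pi_0(\mu-LB)+O(\eta)\Big\}.$$

Also $\int w\pi_0'=\int w\pi_0+O(h)$. Uniformly in $U$, we conclude that

$$\theta(M_U)=\theta_D-\delta_0\delta_1\{\theta_D-\theta_L+O(\eta)\}+O(\delta h).\tag{A.2}$$

Using the highest mass to define $t_j$ gives the same formula with $\theta_U$ in place of $\theta_L$.

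**Step 5: Indistinguishability.** By (2.1), the conditional law of the data is unchanged when $p$ lies outside the remaining intervals.

For $p\in I_j$, the densities on $(S,D)=(1,1)$ and $(1,0)$, and the probability of $(0,0)$, change by bounded multiples of $\delta_d\int_{v_j}^p\varphi_j$. These changes are $O(\delta h)$. The three unperturbed quantities are at least $\eta/B$, because $p\in[\eta,1-\eta]$. The probability of $(0,1)$ does not change.

The likelihood ratio of one observation is therefore $1+\sum_j\ell_j(U_j)$. The function $\ell_j(U_j)$ vanishes unless $P(Z)\in I_j$, and it is bounded by $C_\eta\delta h$. It has mean zero over the observation for fixed $U_j$, and over $U_j$ for a fixed observation.

Let $\tilde U$ be an independent copy of $U$. Let $\Xi_j$ be the expectation of $\ell_j(U_j)\ell_j(\tilde U_j)$ over an observation from the true law. The $\Xi_j$ are independent and centered, with $|\Xi_j|\le C_\eta\delta^2h^2q_j$. Moreover, $1+\sum_j\Xi_j\ge0$, since it is the expectation of a product of likelihood ratios.

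Let $\chi^2$ be the divergence of the mixture of sample laws under $M_U$ from the true sample law. Hoeffding's lemma gives

$$1+\chi^2=\mathbb E\Big(1+\sum_j\Xi_j\Big)^n\le\prod_j\mathbb E\,e^{n\Xi_j}\le\exp\Big(C_\eta n^2\delta^4h^4\sum_jq_j^2\Big).$$

By Step 1, the total variation distance is at most $\varepsilon$ whenever

$$h\le\eta/N\qquad\text{or}\qquad n\delta^2h^{5/2}\le c(\eta,\varepsilon),\tag{A.3}$$

for a suitable $c(\eta,\varepsilon)>0$. If (A.3) holds and $CS_n$ is honest over all the $M_U$, then

$$\mathbb P\big[\inf CS_n\le\sup_U\theta(M_U)\big]\ge\mathbb E_U\,\mathbb P_{M_U}[\theta(M_U)\in CS_n]-\varepsilon\ge1-\gamma-\varepsilon.\tag{A.4}$$

**Step 6: Choice of parameters.** For parts 1 and 2, fix $\eta$ so that the braces in (A.2) are at least $(\theta_D-\theta_L)/2$. Let $\kappa$ be a small constant, let $L_0\ge2C_\eta$ be large, and write

$$\delta(h)=\min\{1/2,\ Lh/(2C_\eta)\}.$$

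For $h\le\kappa$ and $L\ge L_0$, the ratio $h/\delta(h)$ is at most $\max\{2\kappa,2C_\eta/L_0\}$. It can therefore be made as small as we wish.

For part 1, take $h=\kappa\max\{1/N,n^{-2/5}\}$, so that (A.3) holds. Use $(\delta_0,\delta_1)=(\delta(h),1/2)$ for $\mathcal M_4^\alpha(L)$, and $(1/2,\delta(h))$ for $\mathcal M_4^m(L)$. Step 3 places every $M_U$ in the class. Equation (A.2) gives $\theta_D-\theta(M_U)\ge c_1\delta(h)\ge c\psi_n$ for positive constants $c_1$ and $c$.

For part 2, take $h=\kappa\max\{1/N,(L^2n)^{-2/9}\}$ and $\delta_0=\delta_1=\delta(h)$. Either $h=\kappa/N$, or $n\delta^2h^{5/2}\le nL^2h^{9/2}=\kappa^{9/2}$. So (A.3) holds. Every $M_U$ lies in $\mathcal M_4^*(L)$, and (A.2) gives $\theta_D-\theta(M_U)\ge c_1\delta(h)^2\ge c\psi_n^*$.

For part 3, take $\delta_0=\delta_1=1-\eta$ and $h=\kappa\max\{1/N,n^{-2/5}\}$. Choose $\eta$ so small that (A.2) is within $\varepsilon$ of $\theta_L$, and then choose $\kappa$ so that (A.3) holds. Every $M_U$ lies in $\mathcal M_4^*(L)$ once $L\ge2C_\eta/h$, which is the stated condition with $L_1=2C_\eta/\kappa$.

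In each case (A.4) gives the result. The claim about $\theta_U$ is symmetric. ∎

### A.4 Proof of Proposition 5

Let $\tau=1/K$ in part 1 and $\tau=L/K^2$ in part 2. Let $\psi$ denote the relevant rate. Since $\theta\in[-1,1]$, the claim is trivial when $\psi$ is bounded away from zero, so assume that $\psi$ is small.

The choice of $K$ then gives

$$5\le K\le n^{2/5},\qquad L\tau\le4\psi,\qquad K^{-2}+K^{1/4}n^{-1/2}\le2\tau.$$

The smoothness assumptions give $\beta=K^{-2}$ in Lemma A.1. In part 2, $x'$ is $2L$-Lipschitz for every structure in the class. By Lemmas A.1 and A.2, with probability at least $1-\varepsilon$, every retained structure satisfies

$$\|Q\|_{L^2[P(0),P(1)]}\le C\tau.$$

Since $Q$ is bounded and $6$-Lipschitz, this implies $\sup_{[P(0),P(1)]}\|Q\|\le C\tau^{2/3}$.

Let $F$ be bounded by one and $CL$-Lipschitz. Let $\Delta$ be any of $\pi_d'-\pi_d$ and $g_d'-g_d$. Each such $\Delta$ is the derivative of a fixed bounded linear functional of $Q$. Integration by parts, with $w$ extended by zero, gives

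$$\Big|\int wF\Delta\,dv\Big|\le CL\tau+C\int\|Q\|\,|dw|.\tag{A.5}$$

The right side is at most $C\psi$ for Lipschitz $w$, and at most $C\psi^{2/3}$ in general.

Dominance gives $m'\pi_1'\ge g_1'$. This implies both of the following inequalities, as can be seen by expanding their right sides:

$$\pi_0'm'-\pi_0\mu\ge\mu(\pi_0'-\pi_0)+\alpha'(g_1'-g_1)-\alpha'\mu(\pi_1'-\pi_1),$$

$$\pi_0'm'-\pi_0\mu\ge m'(\pi_0'-\pi_0)+\alpha(g_1'-g_1)-\alpha m'(\pi_1'-\pi_1).$$

The true $\alpha$ and $\mu$ are Lipschitz by Assumption 6. So (A.5) applies to every term of the first inequality when $\alpha'$ is $L$-Lipschitz, and to every term of the second when $m'$ is. Finally,

$$(\theta(M')-\theta_D)\int w\pi_0'=\int w\big\{(\pi_0'm'-\pi_0\mu)-(g_0'-g_0)-\theta_D(\pi_0'-\pi_0)\big\}.$$

By (A.5), the right side is at least $-C\psi$, or $-C\psi^{2/3}$ for general $w$. Also by (A.5), $\int w\pi_0'\ge\frac12\int w\pi_0$ when $\psi$ is small. Dividing proves the proposition. ∎

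### A.5 Proof of Proposition 6

*Part 1.* Use the construction of Section A.3, discarding no intervals, with any fixed phases, $\delta_0=\delta_1=1-\eta$ and $h=\kappa/\sqrt n$. For large $n$, the resulting structure lies in $\mathcal M_4^*(L_n)$. By (A.2), its target is $\theta_L+O(\eta)$.

At every propensity, the likelihood ratio of one unit is within $C_\eta h$ of one. Its Kullback–Leibler divergence is therefore at most $C_\eta^2h^2$. The assignment rule is the same under both structures, so the chain rule bounds the divergence of the whole experiment by $C_\eta^2\kappa^2$. Apply Pinsker's inequality and (A.4), taking $\eta$ small and then $\kappa\downarrow0$.

*Part 2.* Choose integers $K,J\to\infty$ with $L_n/K\to0$ and $JK^2/n\to0$. Partition $[0,1]$ into $K$ equal intervals, and draw $I_1,\dots,I_J$ from them independently and uniformly. For each draw, assign $b=\lfloor n/(2J)\rfloor$ new units to each of its two endpoints.

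Let $\hat x_j$ be $K$ times the difference between the sample means of $X$ at the right and left endpoints of $I_j$. A bar with subscript $j$ denotes an average over $I_j$. Write $F'=(w(\pi_0'm'-g_0'),\,w\pi_0')$. Retain $M'\in\mathcal M_3^\alpha(L_n)$ if

$$\frac1J\sum_j\|\hat x_j-\bar x_j'\|^2<\frac{12K^2}{\gamma b}\qquad\text{and}\qquad\Big\|\frac1J\sum_j\bar F_j'-\int_0^1F'\Big\|^2<\frac4{\gamma J}.$$

Report the closed convex hull of the retained values $\theta(M')$. Under $M'$, the two left sides have expectations at most $6K^2/b$ and $2/J$. Markov's inequality gives honesty.

Under the true process, the first condition implies $J^{-1}\sum_j\|\bar x_j'-\bar x_j\|^2=o_p(1)$, uniformly over retained structures.

The ratio $\bar\pi_{0j}'/\bar\pi_{1j}'$ is a weighted average of $\alpha'$ over $I_j$, so it is within $L_n/K$ of $\alpha'$ throughout $I_j$. Since $\pi_0'm'\ge\alpha'g_1'$,

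$$\overline{(\pi_0'm')}_j\ge\bar\pi_{0j}'\,\bar g_{1j}'/\bar\pi_{1j}'-L_n/K.$$

The map $(\pi_0,g_1,\pi_1)\mapsto\pi_0g_1/\pi_1$ is Lipschitz on the convex set $\{0\le\pi_0,g_1\le\pi_1,\ \pi_1>0\}$. We may therefore replace the primed averages on the right by the true ones, at an average cost of $o_p(1)$. By Assumption 6, $\bar\pi_{0j}\bar g_{1j}/\bar\pi_{1j}=\overline{(\pi_0\mu)}_j+O(1/K)$. The oscillation of $w$ on a drawn interval has expectation $O(1/K)$.

Now combine the second retention condition with Chebyshev's inequality for the true averages over the drawn intervals. Uniformly over retained structures,

$$\int w(\pi_0'm'-g_0')\ge\int w(\pi_0\mu-g_0)-o_p(1),\qquad \int w\pi_0'=\int w\pi_0+o_p(1).$$

Hence $\inf CS_n\ge\theta_D-o_p(1)$. ∎

## References

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

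Bartalotti, O., D. Kédagni and V. Possebom (2021). Identifying marginal treatment effects in the presence of sample selection. arXiv:2112.07014.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A* 50.

Canay, I. A., A. Santos and A. M. Shaikh (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.

Chen, X. and C. A. Flores (2015). Bounds on treatment effects in the presence of sample selection and noncompliance: The wage effects of Job Corps. *Journal of Business & Economic Statistics* 33.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16.

Dvoretzky, A., A. Wald and J. Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 22.

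Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Imai, K. (2008). Sharp bounds on the causal effects in randomized experiments with "truncation-by-death". *Statistics & Probability Letters* 78.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* 2.

Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. Working paper.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

Neykov, M., S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49.

Possebom, V. (2019). Sharp bounds for the marginal treatment effect with sample selection. arXiv:1904.08522.

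Robins, J. and A. van der Vaart (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* 34.

Semenova, V. (2025). Generalized Lee bounds. arXiv:2008.12720.

Semenova, V., G. Khandamiryan and Y. Korobka (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Simpson, E. H. (1951). The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society B* 13.
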